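\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Count-Based Garbage Collection in Multi-Stream SSDs:\\
A Tight $4/\pi$ Bound for Large Blocks in the Mean Field Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many garbage collection (GC) algorithms for solid-state drives (SSDs) choose
the block to erase from valid-page counts alone. Li, Lee and Lui described this
design space by selection weights, and proposed to explore it with a randomized
greedy algorithm (RGA), also known as $d$-choices. We determine how close the
design space can come to the minimum write amplification when data is separated
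into streams. We first consider the mean field steady state under independent
writes that are uniform within each stream, with spare ratio $\alpha\le1$ and
$k$ pages per block. As $k\alpha\to\infty$, the best worst-case ratio to the
optimum is exactly $4/\pi$, allowing an additive constant. No weights do better,
even if they are tuned to the workload. A rule with no parameter attains the
ratio: weight each block by its odds of invalid to valid pages. In contrast, the
worst-case ratio of RGA with the best $d$ for each workload is
$\Theta(\alpha^{-1/2})$, for small $\alpha$ and $k\ge\alpha^{-1}\ln(1/\alpha)$.
We further prove a guarantee for the odds rule, with a larger constant, on
finite devices and for arbitrary write sequences.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An SSD writes data in \emph{pages} and erases it in \emph{blocks} of $k$ pages.
An update goes to a clean page and leaves an invalid page behind. To recover the
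space, \emph{garbage collection (GC)} picks a victim block, copies its valid
pages elsewhere, and erases it. The mean number of pages copied per erasure is
the \emph{cleaning cost} $\mathcal C$. The number of pages programmed per host
write, $A=k/(k-\mathcal C)$, is the \emph{write amplification}. It limits both
the throughput and the lifetime of the device.

Li, Lee and Lui \cite{LLL13} describe a GC algorithm by a weight for each
possible number of valid pages. A block is chosen with probability proportional
to its weight. We call such algorithms \emph{count-based}. For a given
distribution of valid-page counts, they find the weights that best trade
cleaning cost against wear-leveling. The resulting curve runs from random
selection to greedy selection. They propose to follow it with the
\emph{randomized greedy algorithm (RGA)}, which samples $d$ blocks and erases
the one with the fewest valid pages.

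That optimization holds the distribution of counts fixed, although the weights
also shape it. The feedback matters when hot and cold data are written to
separate \emph{streams}, because the choice of victims then decides how much
spare space each stream holds. Greedy selection is known to be suboptimal in
this setting, and the best $d$ depends on the workload
\cite{VH13b,VH14,Zhao26}. The established remedies use more information, such as
block ages or estimated update rates \cite{RO92,SA13,DBB15,LL20}. This leaves a
basic question about the design space of \cite{LLL13}: \emph{how much must be
lost by looking only at the counts, and does RGA lose more than that?}

In this paper, we answer both parts in the mean field model. Let $\alpha\le1$ be
the ratio of spare to logical capacity. Suppose that stream $j$ holds a fraction
$f_j$ of the data and receives a fraction $p_j$ of the writes, and put
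$B=\sum_j\sqrt{f_jp_j}\le1$. The least possible write amplification $A^*$ is
about $B^2/(2\alpha)$ when this quantity and $k\alpha$ are large. Our
contributions are as follows. The first three concern steady states under
independent writes that are uniform within each stream.
\begin{itemize}
\item For every $\varepsilon>0$, we construct a workload on which \emph{every}
count-based algorithm has
$A\ge(1-\varepsilon)\frac2\pi B^2/(\alpha+\frac1{2k})$
(Theorem~\ref{thm:lower}).
\item We propose the \emph{odds algorithm}, which gives weight $m/(k-m)$ to a
block with $m$ invalid pages. It has $A\le1+\frac2\pi B^2/\alpha$ for all stream
sizes and rates (Theorem~\ref{thm:odds}). Thus, as $k\alpha\to\infty$ and up to
an additive constant, the best worst-case ratio to $A^*$ in the design space is
exactly $4/\pi\approx1.273$.
\item We show that RGA has no constant ratio. With the best $d$ for each
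workload, its worst-case ratio is $\Theta(\alpha^{-1/2})$ for $\alpha\le1/256$
and $k\ge\alpha^{-1}\ln(1/\alpha)$ (Theorem~\ref{thm:rga}).
\item Without the mean field model, we prove that the odds algorithm has
expected write amplification at most $1+B^2/\alpha_0$ on \emph{every} write
sequence, starting with no invalid pages. Here $\alpha_0$ is the spare ratio
left after one block per stream and one further block are set aside. Under
independent writes, this is in the long run within a factor $2+o(1)$ of every
online victim selection rule, as $k\alpha\to\infty$ and $\alpha_0/\alpha\to1$
(Theorem~\ref{thm:finite}).
\end{itemize}

We set up the model in \S\ref{sec:model}, and bound the whole design space in
\S\ref{sec:space}. We analyze RGA in \S\ref{sec:rga} and the odds algorithm in
\S\ref{sec:odds}. Related work is discussed in \S\ref{sec:related}, and
\S\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

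\section{System Model}
\label{sec:model}

We first describe a finite device, and then its mean field model. Throughout,
$k\ge4$, $0<\alpha\le1$, and
\[
\eta=\frac1{k\alpha}.
\]

\subsection{Device and Workload}
\label{sec:device}

A page-mapped SSD has $N$ blocks and stores $L$ logical pages, where
$Nk=(1+\alpha)L$. The logical pages are partitioned into $K$ fixed streams of
sizes $L_j=f_jL>0$. Each stream has one \emph{open} block, which receives both
its host writes and its GC copies. When this block fills, it is \emph{closed}
and a clean block is opened. The \emph{level} of a block is its number of
invalid pages. A closed block of level $m$ has type $k-m$ in the notation of
\cite{LLL13}.

Initially no page is invalid. After each host write, GC reclaims closed blocks
until at least two blocks are clean. A host write opens at most one block. A GC
operation opens at most one and then erases one. Hence a clean block is
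available whenever one is needed. When a victim is chosen, at most $K+1$ blocks
are not closed. The closed blocks therefore hold at least $\alpha_0L$ invalid
pages, where
\begin{equation}
\alpha_0=\alpha-(K+1)k/L.
\label{eq:alpha0}
\end{equation}
We assume that $\alpha_0>0$.

In an \emph{independent workload}, each host write independently chooses stream
$j$ with probability $p_j>0$, and then a uniform page of that stream. One unit
of time is $L$ host writes, so a page of stream $j$ is updated at rate
$r_j=p_j/f_j$. The Bhattacharyya coefficient
\[
B=\sum\nolimits_j\sqrt{f_jp_j}=\sum\nolimits_jf_j\sqrt{r_j}
\]
equals $1$ when all rates are equal, and is small for very skewed workloads.

\subsection{Mean Field Model}

Let $s_{j,m}$ be the fraction of blocks that belong to stream $j$ and have level
$m$. Let $q_{j,m}$ be the rate at which GC reclaims such blocks, also divided by
$N$. Following Van Houdt \cite{VH13a,VH14}, we neglect the open blocks and
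include the effect of GC on the state:
\begin{equation}
\begin{aligned}
\frac{ds_{j,m}}{dt}&=(k-m+1)r_js_{j,m-1}-(k-m)r_js_{j,m}-q_{j,m},
 \qquad1\le m\le k,\\
\frac{ds_{j,0}}{dt}&=\sum_m\frac{k-m}{k}(r_js_{j,m}+q_{j,m})
 -kr_js_{j,0}-q_{j,0}.
\end{aligned}
\label{eq:ode}
\end{equation}
A \emph{steady state} is a nonnegative pair $(s,q)$ for which these derivatives
vanish and
\begin{equation}
\sum_m(k-m)s_{j,m}=\frac{kf_j}{1+\alpha}\quad\text{for all }j,
\qquad\sum_{j,m}s_{j,m}\le1.
\label{eq:constraints}
\end{equation}
It is \emph{full} if the last sum equals $1$. This is the case when GC runs only
on demand, as in \S\ref{sec:device}. We write $s_m=\sum_js_{j,m}$,
$\nu_j=\sum_mq_{j,m}$ and $\nu=\sum_j\nu_j$. The write amplification is
$A=(1+\alpha)\nu$.

A steady state is \emph{count-based} if there are $h_0,\dots,h_k\in[0,\infty]$
such that
\[
q_{j,m}=h_ms_{j,m}\qquad\text{for all }j,m.
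\]
Here $h_m=\infty$ means that blocks are reclaimed as soon as they reach level
$m$, so that $s_{j,m}=0$ for all $j$. The weights of \cite{LLL13} are
$w_m=h_m/\nu$. They may depend in any way on the workload and on $s$, and need
not be monotone. The only restriction is that blocks of the same level are
treated alike.

Theorems~\ref{thm:base}--\ref{thm:odds} are statements about these steady
states. We do not prove that the finite device converges to them.
Theorem~\ref{thm:finite} treats the finite device directly.

\subsection{Derivation of the Steady State}

Let $M_j$ be the level of a victim from stream $j$, so that
$\Pr(M_j=m)=q_{j,m}/\nu_j$. Adding the equations~\eqref{eq:ode} for the levels
above $m$ gives
\begin{equation}
(k-m)r_js_{j,m}=\nu_j\Pr(M_j>m),\qquad0\le m<k.
\label{eq:flow}
\end{equation}
Summing over $m$ and using~\eqref{eq:constraints}, we obtain
\begin{equation}
\nu_j\,\E M_j=\frac{kp_j}{1+\alpha},\qquad
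A=\sum_j\frac{kp_j}{\E M_j}.
\label{eq:A}
\end{equation}
In particular, the mean level of a victim is $k/A$. The fraction of the valid
pages of stream $j$ that lie in blocks of level $m$ is
\begin{equation}
P_j(m)=\frac{(1+\alpha)(k-m)s_{j,m}}{kf_j}=\frac{\Pr(M_j>m)}{\E M_j}.
\label{eq:P}
\end{equation}
In a count-based steady state, \eqref{eq:flow} also gives
\begin{equation}
\Pr(M_j>m)=\prod_{l=0}^m\Bigl(1+\frac{h_l}{(k-l)r_j}\Bigr)^{-1},
\qquad0\le m<k.
\label{eq:product}
\end{equation}

Let $\gamma_j$ be the number of invalid pages per valid page in stream $j$. The
stream occupies a fraction $f_j(1+\gamma_j)/(1+\alpha)$ of the blocks, and
\begin{equation}
\sum_jf_j\gamma_j\le\alpha,\qquad
\gamma_j\ge\sum_{m<k}P_j(m)\frac m{k-m}.
\label{eq:gamma}
\end{equation}
The first is an equality in a full state, and the second is an equality when
$s_{j,k}=0$. By~\eqref{eq:P}, the mean of $P_j$ is
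$\E[M_j(M_j-1)]/(2\E M_j)$. By~\eqref{eq:gamma} and Jensen's inequality, it is
at most $k\gamma_j/(1+\gamma_j)$. Therefore
\begin{equation}
\E M_j\le\frac{\E M_j^2}{\E M_j}\le1+\frac{2k\gamma_j}{1+\gamma_j}.
\label{eq:moment}
\end{equation}

\section{Limits of the Design Space}
\label{sec:space}

We first estimate what unrestricted victim selection can achieve. We then
compare it with the two extremal points of \cite{LLL13}, and finally with the
whole design space.

\subsection{The Baseline}

Let $A^*$ be the infimum of $A$ over all steady states, count-based or not. The
next theorem is a form of the known square-root rule for dividing spare space
(see \S\ref{sec:related}). We prove it to have explicit error terms.

\begin{theorem}
\label{thm:base}
For every independent workload,
\[
\frac{1+B^2/\alpha}{2(1+\eta)^2}\le A^*\le1+\frac{B^2}{2\alpha}.
\]
\end{theorem}

\begin{proof}
Put $\beta=1+1/(2k)$ and $\tilde\gamma_j=\beta(1+\gamma_j)-1$. The outer
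inequality in~\eqref{eq:moment} rearranges to
$2\beta k/\E M_j\ge1+1/\tilde\gamma_j$. Also
$\sum_jf_j\tilde\gamma_j\le\alpha+(1+\alpha)/(2k)\le\alpha(1+\eta)$.
By~\eqref{eq:A} and the Cauchy--Schwarz inequality,
\[
2\beta A\ge1+\sum_j\frac{p_j}{\tilde\gamma_j}\ge1+\frac{B^2}{\alpha(1+\eta)}.
\]
The lower bound follows because $\beta\le1+\eta$.

For the upper bound, let $\zeta_j=2\alpha\sqrt{r_j}/B$. Let $M_j$ be constant,
equal to the least $m\le k$ with $m/(k-m)\ge\zeta_j$, where $k/0=\infty$. Define
$(s,q)$ by \eqref{eq:flow}, \eqref{eq:A} and $s_{j,k}=0$. Then $P_j$ is uniform
on $\{0,\dots,M_j-1\}$, and convexity of $m/(k-m)$ gives
$\gamma_j\le\zeta_j/2$. Hence $\sum_jf_j\gamma_j\le\alpha$, so this is a steady
state. It has $A\le1+\sum_jp_j/\zeta_j=1+B^2/(2\alpha)$.
\end{proof}

\subsection{The Two Extremal Points}
\label{sec:extremal}

Under random selection, the mean level of a victim is the mean level of all
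blocks, which is $k\alpha/(1+\alpha)$. Under greedy selection, if $c$ is the
highest occupied level, every victim has level $c$ or $c+1$. Some stream has
$\gamma_j\le\alpha$, so $c\le1+2k\alpha/(1+\alpha)$ by~\eqref{eq:moment}. Thus
\begin{equation}
A_{\rm random}=1+\frac1\alpha,\qquad
A_{\rm greedy}\ge\Bigl(\frac{2\alpha}{1+\alpha}+\frac2k\Bigr)^{-1}.
\label{eq:extremal}
\end{equation}
Neither expression improves with the skew. When $B^2\le\alpha$ and $\eta\le1$,
both algorithms are a factor $\Omega(1/\alpha)$ above $A^*$.

\subsection{A Lower Bound for All Weights}

The baseline cleans each stream at its own fixed level. A count-based algorithm
cannot do this. A hot block must pass through the levels at which cold blocks
are cleaned, and the two look the same there. Random selection helps, since the
hot block passes through faster. However, it makes $M_j$ variable, which wastes
space by~\eqref{eq:moment}. The next theorem shows that some loss is unavoidable
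when the rates span many scales.

\begin{theorem}
\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is an independent workload with
$O(\varepsilon^{-2})$ streams such that, for all $k$ and $\alpha$, every
count-based steady state satisfies
\[
A\ge(1-\varepsilon)\,\frac2\pi\cdot\frac{B^2}{\alpha+1/(2k)}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}. In the workload, the fraction of pages with update
rate at least $r$ falls as $r^{-1/2}$ over a long range of $r$.
\end{proof}

\section{Limits of the Randomized Greedy Algorithm}
\label{sec:rga}

RGA with window size $d\ge1$ samples $D$ blocks and reclaims one of the highest
level, breaking ties at random. As in \cite{LLL13}, $d$ need not be an integer:
$D\in\{\lfloor d\rfloor,\lceil d\rceil\}$ has mean $d$. Let
$F(m)=\sum_{l\ge m}s_l$, and let $V$ be the level of a victim. A \emph{steady
state of RGA} is a full count-based steady state in which
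\begin{equation}
\Pr(V<m)=\E\,(1-F(m))^D\qquad\text{for all }m.
\label{eq:rga}
\end{equation}
Such a state exists. Indeed, \eqref{eq:rga} defines $w_m$ as a polynomial in
$s$. With $\nu=k/((1+\alpha)\E V)$, the system~\eqref{eq:ode} is Lipschitz and
preserves the compact convex set of $s\ge0$ that satisfy~\eqref{eq:constraints}
with equality. It has an equilibrium by Brouwer's theorem. Our bounds hold for
every steady state, so we do not need uniqueness.

\begin{theorem}
\label{thm:rga}
Let $\alpha\le1/256$ and $k\ge\alpha^{-1}\ln(1/\alpha)$.
\begin{enumerate}
\item[(a)] There is an independent workload with $O(\log(1/\alpha))$ streams and
$B^2\le16\alpha$, and hence $A^*\le9$, on which every steady state of RGA, for
every $d\ge1$, has $A\ge\alpha^{-1/2}/360$.
\item[(b)] On every independent workload, every steady state of RGA with
$d=\lceil\alpha^{-1/2}\rceil$ has $A\le40\,\alpha^{-1/2}A^*$.
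\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rga}. We have not optimized the constants.
\end{proof}

The reason for (a) is that one window size suits one scale of stream sizes. A
small window seldom contains a block of a small hot stream. A large window acts
greedily on the large streams and cleans them all at about the same level,
whatever their rates.

\section{The Odds Algorithm}
\label{sec:odds}

We now present a count-based algorithm that matches Theorem~\ref{thm:lower}.

\subsection{Algorithm Details}

Algorithm~\ref{alg:odds} shows one GC operation, where $m_b$ denotes the level
of block $b$. The choice of victim uses no ages, rates or stream identities, and
has no parameter.

\begin{algorithm}[ht]
\caption{Odds Algorithm}
\label{alg:odds}
\begin{algorithmic}[1]
\IF{some closed block has no valid page}
\STATE let $b$ be such a block;
\ELSE
\STATE draw a closed block $b$ with probability proportional to $m_b/(k-m_b)$;
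\ENDIF
\STATE append the valid pages of $b$ to their stream, and erase $b$;
\end{algorithmic}
\end{algorithm}

To see the idea, consider a young block of stream $j$. Its odds at age $t$ are
about $r_jt$. If it is reclaimed at a rate proportional to its odds, it survives
for a time proportional to $r_j^{-1/2}$. It is then cleaned at odds proportional
to $\sqrt{r_j}$, as in the proof of Theorem~\ref{thm:base}.

\subsection{Performance Analysis}

A \emph{steady state of the odds algorithm} is a full count-based steady state
with $h_m=\theta m/(k-m)$ for some $\theta>0$, where $h_k=\infty$. We also
consider the \emph{linear variant}, in which $h_m=\theta m/k$ for $0\le m\le k$.
Both are covered by the following lemma. Its proof uses Stein's method
\cite{Stein72}, with the half-normal law as the reference.

\begin{lemma}
\label{lem:stein}
Consider a count-based steady state with $h_m=\theta y_m$ for $m<k$, where
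$\theta>0$ and $0=y_0\le y_1\le\dots\le y_{k-1}<\infty$. Suppose that
$(k-m-1)(y_{m+1}-y_m)\le1+y_m$ for $0\le m\le k-2$. Then, for every stream $j$,
\[
\sum_{m<k}P_j(m)\,y_m\le\sqrt{\frac{2r_j}{\pi\theta}}.
\]
\end{lemma}

\begin{proof}
Put $\sigma=r_j/\theta$, and define for $y\ge0$
\[
\psi(y)=\sqrt{\frac2\pi}\int_0^\infty
 \bigl(1-e^{-yv/\sqrt\sigma}\bigr)e^{-v^2/2}\,dv.
\]
This function is increasing and concave with $\psi(0)=0$, so
$y\psi'(y)\le\psi(y)$. Moreover,
\begin{equation}
\sigma\psi'(y)+y(1-\psi(y))
=\sqrt{\frac2\pi}\int_0^\infty(\sqrt\sigma\,v+y)\,
 e^{-yv/\sqrt\sigma-v^2/2}\,dv=\sqrt{\frac{2\sigma}\pi}.
\label{eq:stein}
\end{equation}
By \eqref{eq:P} and \eqref{eq:product}, we have
$\sigma(k-m)P_j(m-1)=(\sigma(k-m)+y_m)P_j(m)$ for $1\le m<k$. Multiplying by
$\psi(y_m)$ and summing gives
\[
0=\sum_{m<k}P_j(m)\Bigl[\sigma(k-m-1)\bigl(\psi(y_{m+1})-\psi(y_m)\bigr)
 -(\sigma+y_m)\psi(y_m)\Bigr],
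\]
where the first term is absent for $m=k-1$. Write $y=y_m$. By concavity, the
hypothesis and~\eqref{eq:stein}, the bracket is at most
\[
\sigma(1+y)\psi'(y)-(\sigma+y)\psi(y)\le\sigma\psi'(y)-y\psi(y)
=\sqrt{2\sigma/\pi}-y.
\]
The lemma follows.
\end{proof}

\begin{theorem}
\label{thm:odds}
For every independent workload, the odds algorithm has a unique steady state,
and it satisfies
\[
A\le1+\frac2\pi\cdot\frac{B^2}\alpha.
\]
The linear variant has a steady state, and each of its steady states satisfies
$A\le2+\frac2\pi B^2/\alpha$.
\end{theorem}

\begin{proof}
For given $\theta$, equations \eqref{eq:flow}, \eqref{eq:A} and
\eqref{eq:product}, together with $h_k$, determine $(s,q)$. The state is full
exactly when $\sum_jf_j\gamma_j=\alpha$. For the odds algorithm, raising
$\theta$ multiplies $P_j(m)$ by a strictly decreasing function of $m$. Hence
$\gamma_j$ is continuous and strictly decreasing in $\theta$. It tends to $0$ as
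$\theta\to\infty$, and to $\sum_{i=2}^k1/i>1\ge\alpha$ as $\theta\to0$. So
exactly one $\theta$ gives a full state. For the linear variant, $\gamma_j$ is
continuous with limits $0$ and $\infty$, so some $\theta$ gives a full state.

Both $y_m=m/(k-m)$ and $y_m=m/k$ satisfy the hypothesis of
Lemma~\ref{lem:stein}, the former with equality. The number of copies per host
write is therefore
\begin{equation}
A-1=\frac{1+\alpha}k\sum_{j,m}(k-m)q_{j,m}
=\theta\sum_jf_j\sum_{m<k}P_j(m)y_m\le B\sqrt{2\theta/\pi}.
\label{eq:copies}
\end{equation}
For the odds algorithm, the last double sum equals $\alpha$
by~\eqref{eq:gamma}. Thus $\theta=(A-1)/\alpha$, and \eqref{eq:copies} gives
$A-1\le2B^2/(\pi\alpha)$. For the linear variant,
$A=(1+\alpha)\theta\sum_mms_m/k=\theta\alpha$. Then \eqref{eq:copies} gives
$A-2\le(A-1)^2/A\le2B^2/(\pi\alpha)$.
\end{proof}

\begin{corollary}
\label{cor:ratio}
In the steady state under any independent workload, the odds algorithm has
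\[
A\le\frac4\pi(1+\eta)^2A^*+0.37.
\]
Conversely, let $0<c<4/\pi$ and $c'\ge0$. There is an independent workload on
which every count-based steady state has $A>cA^*+c'$ whenever $\alpha$ and
$\eta$ are small enough.
\end{corollary}

\begin{proof}
For the first claim, write the bound of Theorem~\ref{thm:odds} as
$\frac2\pi(1+B^2/\alpha)+1-\frac2\pi$ and apply Theorem~\ref{thm:base}. For the
second, take the workload of Theorem~\ref{thm:lower} with
$(1-\varepsilon)4/\pi>c$. It has
$A\ge(1-\varepsilon)\frac4\pi(1+\eta/2)^{-1}B^2/(2\alpha)$ and
$A^*\le1+B^2/(2\alpha)$, and $B$ does not depend on $\alpha$.
\end{proof}

On the workload of Theorem~\ref{thm:rga}(a), the odds algorithm has $A<12$,
while RGA has $A=\Omega(\alpha^{-1/2})$ for every $d$.

\subsection{Extension to Finite Devices and General Workloads}

We now return to the device of \S\ref{sec:device}. Let $A_T$ be the expected
number of pages programmed in serving $T$ host writes, divided by $T$. In part
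(a) below, the writes need not be independent, stationary or uniform within a
stream.

\begin{theorem}
\label{thm:finite}
Consider a finite device with $\alpha_0>0$ and no invalid page initially.
\begin{enumerate}
\item[(a)] Let $T$ host writes be chosen in any way, possibly depending on the
past choices of the algorithm. Let $p_jT$ be the expected number of them that go
to stream $j$, and let $B=\sum_j\sqrt{f_jp_j}$. Then the odds algorithm has
\[
A_T\le1+B^2/\alpha_0.
\]
\item[(b)] Under an independent workload, every online victim selection rule has
\[
A_T\ge\frac{1+B^2/\alpha}{2(1+\eta)^2}-\frac{Nk}T.
\]
Hence, as $T\to\infty$, the odds algorithm is within a factor
$2(1+\eta)^2\alpha/\alpha_0$ of every such rule.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) here and (b) in Appendix~\ref{app:finite}. Each host write creates
one invalid page, and each GC operation removes at least one. So there are at
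most $T$ operations. Only those that execute Step~4 copy anything. Just before
such an operation, let $\Gamma_j$ be the number of invalid pages in the closed
blocks of stream $j$. Let $Z=\sum_bm_b/(k-m_b)$, summed over all closed blocks.
For a function $Y$ of the state, write
\[
\langle Y\rangle=\E\sum\frac YZ,
\]
where the sum is over these operations. This is integration against a finite
measure.

Given the past, the expected number of pages copied by the operation is
$\sum_bm_b/Z=\sum_j\Gamma_j/Z$. By~\eqref{eq:alpha0}, the expected total number
of copies $Q$ therefore satisfies
\[
Q=\sum\nolimits_j\langle\Gamma_j\rangle\ge\alpha_0L\langle1\rangle.
\]
Given the past, the expected number of invalid pages that the operation removes
from stream $j$ is
\[
\frac1Z\sum_{b\text{ in stream }j}\frac{m_b^2}{k-m_b}
\ge\frac{\Gamma_j^2}{ZL_j},
\]
by Cauchy--Schwarz, since these closed blocks hold at most $L_j$ valid pages. No
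more invalid pages are removed than are created, so
$\langle\Gamma_j^2\rangle\le L_jp_jT$. Using Cauchy--Schwarz again,
\[
Q\le\sum_j\sqrt{\langle1\rangle\langle\Gamma_j^2\rangle}
\le B\sqrt{\langle1\rangle LT}\le B\sqrt{QT/\alpha_0}.
\]
Thus $Q\le TB^2/\alpha_0$.
\end{proof}

No algorithm can lower the coefficient of $B^2/\alpha_0$ in (a) for all devices.
This follows from the familiar worst case for GC (see \cite{LNY22}). Let the
adversary always overwrite a page in a block with the most valid pages. Every
closed block then keeps at least $L/N-1$ valid pages. Hence
$\liminf_TA_T\ge(1+1/\alpha)/(1+2\eta)$, while $B\le1$.

\subsection{Deployment and Discussion}

The odds algorithm can keep the closed blocks in one array per level, draw a
level, and then draw a uniform block of that level. This takes $O(1)$ operations
per host write and $O(k)$ per erasure. The linear variant needs no such index.
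It probes uniform pages of closed blocks until it finds an invalid one, and
reclaims that block. This takes at most $(1+\alpha)/\alpha_0$ probes on average.

The linear variant also lies exactly on the tradeoff curve of \cite{LLL13} drawn
for its own distribution $(s_m)$. That curve maximizes the wear-leveling index
$(\sum_mw_m^2s_m)^{-1}$ subject to $\sum_mw_ms_m=1$ and a given cleaning cost.
Suppose that $w$ is linear and that $w'$ meets the same two constraints. Then
$\sum_mw_mw_m's_m=\sum_mw_m^2s_m$, and so
$\sum_mw_m'^2s_m\ge\sum_mw_m^2s_m$. Once the feedback is included, this interior
point can be far cheaper than the greedy end of the curve. For $B^2\le\alpha$
and $\eta\le1$ it has $A<3$, while both ends have $A=\Omega(1/\alpha)$. We make
no claim about actual erase counts. Our lower bounds hold whatever the
wear-leveling.

As an example, take $k=64$ and $15\%$ spare physical capacity as in
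\cite{LLL13}, so that $\alpha=3/17$. Let one of two streams hold $10\%$ of the
data and receive $90\%$ of the writes. Theorem~\ref{thm:odds} gives $A\le2.30$,
while \eqref{eq:extremal} gives more than $3$ for greedy selection and $6.67$
for random selection. The gaps in Theorems~\ref{thm:lower} and~\ref{thm:rga},
on the other hand, need many streams and very small $\alpha$. With two streams,
a tuned window can do well. Zhao et al.\ \cite[Table~I]{Zhao26} measure $2.09$
for the best $d$ and $3.87$ for greedy selection, in a configuration where
Theorem~\ref{thm:odds} guarantees only $2.56$.

\section{Related Work}
\label{sec:related}

The weight formulation is due to Li, Lee and Lui \cite{LLL13}. Van Houdt
\cite{VH13a} independently introduces RGA under the name $d$-choices, with a
mean field model in which GC changes the state. Yang, Misra and Rubenstein
\cite{YMR15} prove that greedy selection is optimal for memoryless workloads.
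For skewed workloads, Van Houdt \cite{VH13b,VH14}, Yang and Zhu \cite{YZ14}, and
Li et al.\ \cite{LLLX15} analyze GC with separated data. Zhao et al.\
\cite{Zhao26} show by simulation that the benefit of separation depends strongly
on $d$. These studies evaluate given algorithms on given workloads. Our work
differs in that it optimizes over all weights and takes the worst case over
workloads. We know of no earlier constant-factor guarantee for a count-based
algorithm with several streams, and of no lower bound that separates the whole
class from the optimum by a sharp factor.

A second line of work divides the spare space explicitly. Desnoyers
\cite{Des14}, Stoica and Ailamaki \cite{SA13}, and Dayan et al.\ \cite{DBB15}
compute or approximate the best division from the sizes and rates of the
streams. Lomet and Luo \cite{LL20} derive an approximate square-root rule for
two streams, and a cleaning order based on estimated update rates. Zhao et al.\
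\cite{Zhao26} describe a companion analysis that gives the optimal division for
several classes and bounds the gain by a Bhattacharyya coefficient. We therefore
claim no novelty for the form of Theorem~\ref{thm:base}. The observation that
cold blocks should be cleaned with more valid data than hot ones goes back to
Rosenblum and Ousterhout \cite{RO92}, whose cost-benefit rule uses ages. In the
model studied here, Corollary~\ref{cor:ratio} measures what all such extra
information is worth. In a different setting, Cohen and Shenker \cite{CS02} also
obtain a square-root allocation from simple local rules.

From a worst-case perspective, Lange, Naor and Yadgar \cite{LNY22} prove a lower
bound for online algorithms with no knowledge of the input, and show that greedy
selection meets it. They go beyond it by using predictions. For large blocks and
devices, Theorem~\ref{thm:finite}(a) has the same worst case, $1+1/\alpha$. It
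reduces the bound on copies by the factor $B^2$ whenever the writes are spread
unevenly over the streams, without being told how.

\section{Conclusions}
\label{sec:conclusion}

We have determined how far count-based GC can reduce the cleaning cost of a
multi-stream SSD, in the mean field steady state with independent writes and
large blocks. The best worst-case ratio to the minimum write amplification is
$4/\pi$, up to an additive constant, and the odds algorithm attains it. The
worst-case ratio of RGA is $\Theta(\alpha^{-1/2})$ even with the best window
size. On finite devices, the odds algorithm has a guarantee for every write
sequence, which gives an asymptotic ratio of $2$ under independent writes. It
remains open whether its ratio there tends to $4/\pi$ as the device and its
blocks grow.

\begin{thebibliography}{99}

\bibitem{CS02}
E.~Cohen and S.~Shenker.
Replication Strategies in Unstructured Peer-to-Peer Networks.
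In \emph{Proc.\ of ACM SIGCOMM}, 2002.

\bibitem{DBB15}
N.~Dayan, L.~Bouganim, and P.~Bonnet.
Modelling and Managing SSD Write-amplification.
arXiv:1504.00229, 2015.

\bibitem{Des14}
P.~Desnoyers.
Analytic Models of SSD Write Performance.
\emph{ACM Trans.\ on Storage}, 2014.

\bibitem{LNY22}
T.~Lange, J.~Naor, and G.~Yadgar.
Offline and Online Algorithms for SSD Management.
In \emph{Proc.\ of ACM SIGMETRICS}, 2022.

\bibitem{LLL13}
Y.~Li, P.~P.~C. Lee, and J.~C.~S. Lui.
Stochastic Modeling of Large-Scale Solid-State Storage Systems: Analysis, Design
Tradeoffs and Optimization.
In \emph{Proc.\ of ACM SIGMETRICS}, 2013. arXiv:1303.4816.

\bibitem{LLLX15}
Y.~Li, P.~P.~C. Lee, J.~C.~S. Lui, and Y.~Xu.
Impact of Data Locality on Garbage Collection in SSDs: A General Analytical
Study.
In \emph{Proc.\ of ACM/SPEC ICPE}, 2015.

\bibitem{LL20}
D.~Lomet and C.~Luo.
Efficiently Reclaiming Space in a Log Structured Store.
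arXiv:2005.00044, 2020.

\bibitem{RO92}
M.~Rosenblum and J.~K. Ousterhout.
The Design and Implementation of a Log-Structured File System.
\emph{ACM Trans.\ on Computer Systems}, 1992.

\bibitem{Stein72}
C.~Stein.
A Bound for the Error in the Normal Approximation to the Distribution of a Sum
of Dependent Random Variables.
In \emph{Proc.\ of the Sixth Berkeley Symposium}, 1972.

\bibitem{SA13}
R.~Stoica and A.~Ailamaki.
Improving Flash Write Performance by Using Update Frequency.
\emph{Proc.\ of the VLDB Endowment}, 2013.

\bibitem{VH13a}
B.~Van Houdt.
A Mean Field Model for a Class of Garbage Collection Algorithms in Flash-based
Solid State Drives.
In \emph{Proc.\ of ACM SIGMETRICS}, 2013.

\bibitem{VH13b}
B.~Van Houdt.
Performance of Garbage Collection Algorithms for Flash-based Solid State Drives
with Hot/Cold Data.
\emph{Performance Evaluation}, 2013.

\bibitem{VH14}
B.~Van Houdt.
On the Necessity of Hot and Cold Data Identification to Reduce the Write
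Amplification in Flash-based SSDs.
\emph{Performance Evaluation}, 2014.

\bibitem{YMR15}
Y.~Yang, V.~Misra, and D.~Rubenstein.
On the Optimality of Greedy Garbage Collection for SSDs.
\emph{ACM SIGMETRICS Performance Evaluation Review}, 2015.

\bibitem{YZ14}
Y.~Yang and J.~Zhu.
Analytical Modeling of Garbage Collection Algorithms in Hotness-aware
Flash-based Solid State Drives.
In \emph{Proc.\ of IEEE MSST}, 2014.

\bibitem{Zhao26}
N.~Zhao, J.~Zhang, T.~Zhong, B.~Wang, H.~Wang, Z.~Huang, S.~Han, X.~Zhao, and
X.~Zhang.
The Unreported Variable: Collector Selectivity in Data Placement Evaluation.
arXiv:2611.04234, 2026.

\end{thebibliography}

\appendix

\section{Proof of the Lower Bound for All Weights}
\label{app:lower}

We prove Theorem~\ref{thm:lower}. The plan is to write the victim levels of all
streams as sums of step functions of one random variable. An inequality for a
single step then extends to all weights by linearity.

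\paragraph{The workload.}
Let $a=1-\varepsilon/4$ and $n=\lceil160/\varepsilon^2\rceil$. The streams are
$0,\dots,n$, with
\[
\sum_{l\ge j}f_l=\frac{a^j}{10}\quad(1\le j\le n),\qquad
f_0=1-\frac a{10},\qquad r_j=r_0a^{-2j}.
\]
We choose $r_0$ so that $\sum_jf_jr_j=1$. Let $B'=\sum_{j\ge1}f_j\sqrt{r_j}$.
Each term of this sum is at least $\varepsilon\sqrt{r_0}/40$, so
$B'\ge4\sqrt{r_0}/\varepsilon$. Since $B-B'\le\sqrt{r_0}$, we have $B'\ge aB$.

Let $R\ge0$ be a random variable with $\Pr(R>t)=e^{-t^2}$. Then $\E R^2=1$ and
$\E R=\sqrt\pi/2$. Put $b_0=\sqrt\pi/2$ and $b=2a/\sqrt\pi$.

\begin{lemma}
\label{lem:step}
For $t\in[0,\infty]$, let $G=\sum_{j=1}^nf_j\one\{R>a^jt\}$. Then
\[
2b\,\E[(R-b)G]+f_0\,\E\bigl[(2b_0R-b_0^2)\one\{R>t\}\bigr]\ge0.
\]
\end{lemma}

\begin{proof}
Both terms vanish if $t=\infty$, so let $t$ be finite. Since
$\E[R\mid R>t]\ge b_0$, the second term is at least
$\frac9{10}\cdot\frac\pi4e^{-t^2}>0.7e^{-t^2}$. It suffices to show that the
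first term is at least $-0.7e^{-t^2}$.

If $t<1$, we use $G\le1/10$. The first term is at least
$-b^2/5\ge-0.8/\pi>-0.7/e$, which is enough.

If $t\ge1$, let $g=(R/t)\one\{R>a^nt\}$. When $R\le a^nt$, both $G$ and $g$
vanish. Otherwise $10G=a^j$ for the least $j\ge1$ with $a^j<R/t$. Hence
\[
a\bigl(g-(R/t-1)_+\bigr)\le10G\le g.
\]
Under the size-biased law of $R$, the mean is $\E R^2/\E R=2/\sqrt\pi$, and
conditioning on $R>a^nt$ can only raise it. This says that
$\E[Rg]\ge(2/\sqrt\pi)\E g$, that is, $a\E[Rg]\ge b\E g$. Therefore
\[
10\,\E[(R-b)G]\ge-\E[R(R/t-1)_+]\ge-\E(R^2-t^2)_+=-e^{-t^2}.
\]
Since $b/5<0.7$, the proof is complete.
\end{proof}

\paragraph{A coupling of the streams.}
Fix a count-based steady state. Let $\xi_0,\dots,\xi_{k-1}$ be exponential
variables of mean one, independent of each other and of $R$. Define
\[
\tau_m=\Bigl(\sum_{l=0}^m\frac{h_l\xi_l}{(k-l)r_0}\Bigr)^{1/2}\in[0,\infty].
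\]
Then $\Pr(R>a^j\tau_m)=\E e^{-a^{2j}\tau_m^2}$ is exactly the product
in~\eqref{eq:product}. These events decrease with $m$, so we may realize all the
victim levels on one probability space as
\[
M_j=\sum_{m=0}^{k-1}\one\{R>a^j\tau_m\}.
\]
Condition on the $\xi_l$, apply Lemma~\ref{lem:step} with $t=\tau_m$, sum over
$m$, and take expectations. We get
\begin{equation}
\sum_{j\ge1}f_j\bigl(2b\,\E[RM_j]-2b^2\E M_j\bigr)
+f_0\bigl(2b_0\E[RM_0]-b_0^2\E M_0\bigr)\ge0.
\label{eq:linear}
\end{equation}

\paragraph{The bound.}
For any real $u$, expanding $\E(M_j-uR\,\E M_j)^2\ge0$ gives
\[
\frac{\E M_j^2}{\E M_j}\ge2u\,\E[RM_j]-u^2\E M_j.
\]
Take $u=b_0$ for $j=0$ and $u=b$ for $j\ge1$. With \eqref{eq:linear},
\eqref{eq:moment} and \eqref{eq:gamma}, this yields
\[
b^2\sum_{j\ge1}f_j\E M_j\le\sum_{j\ge0}f_j\frac{\E M_j^2}{\E M_j}\le1+2k\alpha.
\]
Finally, by~\eqref{eq:A} and Cauchy--Schwarz,
\[
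A\ge\sum_{j\ge1}\frac{kp_j}{\E M_j}
\ge\frac{kB'^2}{\sum_{j\ge1}f_j\E M_j}
\ge\frac{ka^2b^2B^2}{1+2k\alpha}
=a^4\,\frac2\pi\cdot\frac{B^2}{\alpha+1/(2k)}.
\]
Since $a^4\ge1-\varepsilon$, Theorem~\ref{thm:lower} follows.\qed

\section{Proof of the Bounds for RGA}
\label{app:rga}

We prove Theorem~\ref{thm:rga}. By~\eqref{eq:rga},
\begin{equation}
\Pr(V<m)\le e^{-\lfloor d\rfloor F(m)}.
\label{eq:tail}
\end{equation}
At an occupied level, $w_m=\Pr(V=m)/s_m$. The mean value theorem gives
$w_m\le d$. If $d$ is an integer, it also gives $w_m\ge d(1-F(m))^{d-1}$.

\subsection{The Lower Bound}

\paragraph{The workload.}
Let $\phi=\sqrt\alpha$, and let $n$ be the largest integer with
$4^n\phi\le1/2$. Then $n+1\le\ln(1/\alpha)\le\alpha k$. There are streams
$0,\dots,n$ and one hot stream $\star$. Set
\[
f_\star=\alpha,\qquad f_j=4^j\phi\quad(0\le j<n),\qquad
p_j=16^{-j}\phi\quad(0\le j\le n).
\]
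Stream $n$ holds the remaining data, and stream $\star$ receives the remaining
writes. Then $p_\star\ge1/2$ and $1/2<f_n<8\cdot4^n\phi$. Hence
\[
B\le\phi+\phi\Bigl(\sum_{j<n}2^{-j}+\sqrt8\cdot2^{-n}\Bigr)\le4\phi.
\]
So $B^2\le16\alpha$, and $A^*\le9$ by Theorem~\ref{thm:base}.

\paragraph{Small windows.}
Suppose that $d\le90/\phi$. The hot stream occupies a fraction at most
$f_\star+f_\star\gamma_\star\le2\alpha$ of the blocks, so
$\nu_\star\le2\alpha d\nu$. By~\eqref{eq:A},
$(1+\alpha)\nu_\star\ge p_\star\ge1/2$. Thus
$A\ge1/(4\alpha d)\ge1/(360\phi)$.

\paragraph{Large windows.}
Suppose that $d>90/\phi$, so that $\lfloor d\rfloor\phi\ge89$. Assume for a
contradiction that $A<1/(360\phi)$. We show that the blocks of each stream at
high levels shield the next stream from GC, until the last stream holds too many
invalid pages. Define
\[
m_0=64\lceil\alpha k\rceil,\qquad
m_{j+1}=m_j-\lceil2^{-j-3}m_0\rceil\quad(0\le j<n).
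\]
Then $64\alpha k\le m_0\le128\alpha k$ and $m_n\ge m_0-m_0/4-n\ge m_0/2$. We
prove by induction that
\begin{equation}
\Pr(V<m_j)\le16^{-j},\qquad0\le j\le n.
\label{eq:induction}
\end{equation}
This is trivial for $j=0$. Suppose that it holds for some $j\le n$. By
\eqref{eq:P} and \eqref{eq:A},
\[
P_j(0)-P_j(m_j-1)\le\frac{\Pr(M_j<m_j)}{\E M_j}
\le\frac{A\Pr(V<m_j)}{kp_j}\le\frac1{360\alpha k}\le\frac1{2m_0}.
\]
We deduce that, for each integer $g$ with $0\le g\le m_j$,
\begin{equation}
\sum_{m\ge m_j-g}P_j(m)\ge\frac g{2m_0}.
\label{eq:mass}
\end{equation}
Indeed, $P_j$ is nonincreasing. If $P_j(0)\ge1/m_0$, each of the $g$ levels just
below $m_j$ has mass at least $1/(2m_0)$. Otherwise the levels below $m_j-g$
have total mass at most $(m_0-g)/m_0$.

If $j<n$, take $g=m_j-m_{j+1}$ in~\eqref{eq:mass}. By~\eqref{eq:P} we have
$s_{j,m}\ge f_jP_j(m)/2$, so $F(m_{j+1})\ge2^j\phi/32$. Since $89/32>\ln16$,
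\eqref{eq:tail} gives
\[
\Pr(V<m_{j+1})\le16^{-2^j}\le16^{-(j+1)}.
\]
This completes the induction.

Now take $j=n$ and $g=m_0/4$ in~\eqref{eq:mass}. At least $1/8$ of the mass of
$P_n$ lies at levels $m\ge m_0/4\ge16\alpha k$. By~\eqref{eq:gamma},
$\gamma_n\ge2\alpha$. Hence $f_n\gamma_n>\alpha$, a contradiction. This proves
(a).

\subsection{The Upper Bound}

Let $d=\lceil\alpha^{-1/2}\rceil$. Then $d\le\frac{17}{16}\alpha^{-1/2}$ and
$d\alpha\le1/8$. Let $c$ be the largest level with $F(c)\ge1/d$. We first show
that
\begin{equation}
c/k\le4dB^2/A.
\label{eq:c}
\end{equation}
We may assume that $c\ge1$. Let $z_j$ be the probability that a victim belongs
to stream $j$ and has level at least $c$. By~\eqref{eq:rga},
$\sum_jz_j\ge1-1/e$. The bound $w_m\le d$ gives $z_j\le df_j(1+\gamma_j)$, and
\eqref{eq:A} gives $z_j\le kp_j/(Ac)$. Since $\min(x+y,z)\le y+\sqrt{xz}$ for
nonnegative $x,y,z$,
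\[
z_j\le df_j\gamma_j+\sqrt{\frac{dkf_jp_j}{Ac}}.
\]
Summing over $j$ gives $B\sqrt{dk/(Ac)}\ge1-1/e-1/8>1/2$, which
proves~\eqref{eq:c}.

Every occupied level $m>c$ has $w_m\ge d(1-1/d)^{d-1}\ge d/e$. The state is full
and $\sum_mmw_ms_m=k/A$. Therefore
\[
\frac\alpha{1+\alpha}=\sum_m\frac mk\,s_m
\le\frac ck+\frac ed\sum_{m>c}\frac mk\,w_ms_m
\le\frac{4dB^2+e/d}A.
\]
It follows that $A\le5\alpha^{-1/2}(1+B^2/\alpha)$. Since $\eta\le1$,
Theorem~\ref{thm:base} gives $1+B^2/\alpha\le8A^*$. This proves (b).\qed

\section{Proof of the Baseline for Finite Devices}
\label{app:finite}

We prove Theorem~\ref{thm:finite}(b) by deriving the analogue
of~\eqref{eq:moment}. Let $\Gamma_j(t)$ be the number of invalid pages in all
blocks of stream $j$ just before host write $t$. Put
$\gamma_j=\frac1T\sum_t\E\Gamma_j(t)/L_j$, so that
$\sum_jf_j\gamma_j\le\alpha$.

Charge each host write the current level of the block that holds the page being
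overwritten. Let $S_j$ be the total charge to the writes of stream $j$. Suppose
that the nonempty blocks of this stream have $v_b$ valid and $m_b$ invalid
pages, where $v_b+m_b\le k$. The next write is independent of the state. If it
goes to stream $j$, its expected charge is
\[
\frac1{L_j}\sum_bv_bm_b\le\frac k{L_j}\sum_b\frac{v_bm_b}{v_b+m_b}
\le\frac{k\,\Gamma_j(t)}{L_j+\Gamma_j(t)}.
\]
The last step holds because $vm/(v+m)$ is concave and homogeneous of degree one,
and so is superadditive. By Jensen's inequality,
$\E S_j\le p_jTk\gamma_j/(1+\gamma_j)$.

Let $u_j$ be the number of host writes to stream $j$. Let $n_j$ be the number of
times that a block is put to use by this stream, counting its initial blocks. A
use during which the block collects $M$ invalid pages contributes $M$ to $u_j$
and $M(M-1)/2$ to $S_j$. Hence $u_j^2\le n_j(2S_j+u_j)$. We may assume that
$\E n_j<\infty$, since otherwise $A_T=\infty$. Cauchy--Schwarz then gives
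\[
\frac{p_jT}{\E n_j}\le\frac{2\E S_j+p_jT}{p_jT}
\le1+\frac{2k\gamma_j}{1+\gamma_j}.
\]
This is the outer inequality in~\eqref{eq:moment}, with $p_jT/\E n_j$ in place
of $\E M_j$. The first part of the proof of Theorem~\ref{thm:base} now yields
\[
\frac kT\sum_j\E n_j\ge\frac{1+B^2/\alpha}{2(1+\eta)^2}.
\]
All but $K$ uses fill their block, and $L$ pages were present initially. So at
least $k(\sum_jn_j-K)-L\ge k\sum_jn_j-Nk$ pages are programmed. This proves the
lower bound on $A_T$. The ratio follows from part (a), since
$1+B^2/\alpha_0\le(\alpha/\alpha_0)(1+B^2/\alpha)$.\qed

\end{document}
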